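\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\tG}{\widetilde G}
\newcommand{\tJ}{\widetilde J}
\newcommand{\tX}{\widetilde X}
\newcommand{\tY}{\widetilde Y}
\newcommand{\Gso}{\Gamma_{\rm soln}}
\newcommand{\Gst}{\Gamma_{\rm stab}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

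\title{The Stability Boundary Determines a Generic Polynomial Dynamical System with at Least Three Variables and Two Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-driven methods for parameterized differential equations produce phase diagrams, which show where steady states exist and where they are stable. We ask how much of the equations such a diagram retains. We consider systems with $n\ge2$ variables and $m\ge2$ parameters that are polynomial of total degree at most $d$ in both, where $d\ge2$. Let $n\ge3$, and let the system lie outside a proper algebraic set. We prove that an arbitrarily small piece of its Hopf stability boundary determines the vector field among all systems of the class, up to the unit of time and an affine change of variables that fixes the parameters. No state variable has to be observed. For $n=2$ the same holds, up to the direction of time, exactly when $d\ge4$. In the two remaining cases it holds once a piece of the fold boundary is added. Outside these two cases we also show, for almost every system, that $r+1$ general boundary points suffice and $r-1$ do not, where $r$ is the number of coefficients modulo the symmetries. The recovery is Lipschitz stable under small errors in these points. We do not estimate the Lipschitz constant, and sparse models need not satisfy the genericity assumption.
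\end{abstract}

\section{Introduction}
\label{sec:intro}

We study an inverse problem for the parameterized system of ordinary differential equations
\begin{equation}
\label{eq:ode}
\frac{dU}{dt}=G(U,\Theta),\qquad U=(u_1,\dots,u_n)\in\R^n,\quad \Theta=(\theta_1,\dots,\theta_m)\in\R^m .
\end{equation}
The function $G$ is unknown, and the state $U$ is never measured. The only data are parameter values at which some steady state loses its stability. We ask whether they determine $G$.

The question arises from the work of Zhang, Cloninger, Li, and Tian \cite{ZCLT}. They train parameter-solution neural networks on steady states labeled as stable or unstable, and use them to draw the phase boundaries for solution and for stability without knowing $G$. They leave open how the information on solutions and on stability can be combined, how far missing observations can be restored from the structure of the system, and how such a method can be joined with equation-based ones. All three issues depend on how much a phase diagram knows about the equations.

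One would expect it to know very little. The systems $G$ and $CG$ have the same steady states for every invertible matrix $C$, although their dynamics can be entirely different. For diagonal $C$ this ambiguity is familiar from network reconstruction with steady-state data \cite{Kholodenko}. A phase boundary, moreover, does not even record where the steady states are. We show that for generic polynomial systems the expectation is wrong.

Polynomial vector fields are a standard model class for learning equations from time series \cite{SINDy}. Recent identifiability theorems in that setting, such as \cite{BHOT,PB}, assume that solutions are observed. Inverse bifurcation analysis instead fits the constants of a given model to prescribed bifurcation points \cite{LES,Szep}. It is a computational method, and with a scalar control parameter it typically finds a manifold of fitting models \cite{Szep}.

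The closest uniqueness theorems come from algebraic geometry and concern folds. A smooth surface in $\PP^3$ is determined by a general silhouette, because its contour is linearly normal. This is due to d'Almeida \cite{dAlmeida}; see \cite[Section 3]{GLSV}, and see \cite{Kulikov} for generic projections of other surfaces. We borrow this idea, and our statement about the fold boundary is a version of it for complete intersections. Such results recover the set of steady states but cannot distinguish $G$ from $CG$. We know of no earlier theorem that recovers a vector field with unobserved states from a stability boundary.

\medskip
\noindent\textbf{Overview of our approach.}
All statements below concern systems with $m\ge2$ parameters, $n\ge2$ variables, and total degree at most $d\ge2$. The true system is generic, and it is compared with every system of this class.

(1) \emph{Recovering the hidden state.} The steady states with two opposite eigenvalues form a variety that is in general not normal. We show that adjoining the squared Hopf frequency normalizes it and produces a weighted complete intersection. The new variable has weight at least two. Hence the state variables can be recognized as the functions of weight one on the normalization of the stability boundary. For $n\ge3$ this determines $G$ up to the matrix $C$.

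(2) \emph{Recovering the dynamics.} The complex fold and Hopf loci meet in Bogdanov--Takens points and in zero-Hopf points. A Galois argument shows that a matrix $C$ preserving the Hopf locus cannot mix the two kinds. The Bogdanov--Takens condition is linear in $C^{-1}$, and it forces $C$ to be scalar. None of these points has to be real or observed.

(3) \emph{Uniqueness.} One piece of the stability boundary determines the system, up to an affine change of state and a constant time factor, if and only if $(n,d)$ is neither $(2,2)$ nor $(2,3)$ (Theorem~\ref{thm:main}). It then determines the unstable steady states, the periodic orbits, and all other invariant sets at every parameter value. For $n\ge3$, it is enough to know the number of stable steady states near the piece (Corollary~\ref{cor:count}).

(4) \emph{Finite and noisy data.} Outside the two exceptional cases, we find the number of general boundary points needed to within one, and we prove Lipschitz stability for small errors (Theorem~\ref{thm:finite}).

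\medskip
Section~\ref{sec:setting} defines the phase boundaries and collects the properties of generic systems. Section~\ref{sec:theory} states and proves the uniqueness theorem. Section~\ref{sec:data} treats finite data and examines the assumptions, and section~\ref{sec:conclusion} lists what remains open. The arguments special to $n=2$ are in the Appendix.

\section{Phase Boundaries of Polynomial Systems}
\label{sec:setting}

\subsection{Problem formulation and assumptions}

We work under two standing assumptions.
\begin{itemize}
\item[(A1)] The integers $n,m,d$ are fixed and at least $2$. We write $e=d-1$.
\item[(A2)] The systems to be compared belong to the space $\cP$ of real polynomial maps $\R^n\times\R^m\to\R^n$ of total degree at most $d$.
\end{itemize}
Let $J=D_UG$. A steady state is a pair $(U,\Theta)$ with $G(U,\Theta)=0$. It is \emph{regular} if $\det J\ne0$, and \emph{stable} if all eigenvalues of $J$ have negative real part. The following are local versions of the two phase boundaries in \cite{ZCLT}.

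\begin{definition}
\label{def:boundaries}
The \emph{phase boundary for solution} $\Gso(G)$ is the set of $\Theta$ for which some steady state $(U,\Theta)$ is not regular but is a limit of regular steady states. The \emph{phase boundary for stability} $\Gst(G)$ is the set of $\Theta$ for which some regular steady state $(U,\Theta)$ is not stable but is a limit of stable steady states. A \emph{piece} is a nonempty $C^1$ submanifold of $\R^m$ of dimension $m-1$.
\end{definition}

Both boundaries are semialgebraic. A steady state as in the definition of $\Gst(G)$ has eigenvalues $\pm i\omega$ with $\omega\neq0$.

A \emph{change of state} is a real map $\phi(U,\Theta)=(AU+B\Theta+b,\Theta)$ with $A$ invertible. It transforms a system $\tG$ into $\phi^*\tG=A^{-1}\,\tG\circ\phi$ and preserves both boundaries. We call $\tG$ \emph{equivalent} to $G$ if
\begin{equation}
\label{eq:equiv}
\phi^*\tG=cG\qquad\text{for some change of state $\phi$ and some real $c\ne0$.}
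\end{equation}
If $c>0$, the two flows differ only in their coordinates and in the unit of time, so no phase diagram can separate them. The pairs $(\phi,c)$ form a group of dimension $g=n(n+m+1)+1$. We set
\begin{equation}
\label{eq:r}
r=\dim\cP-g=n\binom{n+m+d}{d}-n(n+m+1)-1 .
\end{equation}

We use the following standard facts about complex varieties.
\begin{itemize}
\item \emph{B\'ezout's inequality} \cite[Example 8.4.2]{Fulton}. If a projective variety of degree $\delta$ is intersected with hypersurfaces of degrees $d_1,\dots,d_k$, then the degrees of the irreducible components of the intersection add up to at most $\delta d_1\cdots d_k$.
\item \emph{Serre's criterion} \cite[Theorem 18.15]{Eisenbud}. A complete intersection is reduced if its equations have independent differentials outside a subset of codimension one. It is normal if this holds outside a subset of codimension two.
\end{itemize}
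A normal cone, weighted or not, is connected and therefore irreducible.

\subsection{Two test functions on matrices}

Let $M_n$ be the space of complex $n\times n$ matrices. For $M\in M_n$ with eigenvalues $\lambda_1,\dots,\lambda_n$, write
\[
\det(xI-M)=x^n+a_1x^{n-1}+\dots+a_n=P(x^2)+xQ(x^2),\qquad
H(M)=\prod_{i<j}(\lambda_i+\lambda_j).
\]
Thus $P(s)=a_n+a_{n-2}s+\cdots$ and $Q(s)=a_{n-1}+a_{n-3}s+\cdots$, and one of them is monic of positive degree. We write $P(M,s)$ and $Q(M,s)$ when the matrix varies. The function $H$ is a form of degree $\binom n2$ on $M_n$. We have $P(s)=Q(s)=0$ exactly when $x^2-s$ divides the characteristic polynomial. Hence $H(M)=0$ if and only if $P$ and $Q$ have a common root. This is the usual algebraic test for Hopf points \cite{GMS}.

Let $n\ge3$. If $M$ is singular, say $\lambda_n=0$, then
\begin{equation}
\label{eq:factor}
H(M)=\pm\, a_{n-1}(M)\,Z(M),\qquad Z(M)=\prod_{i<j<n}(\lambda_i+\lambda_j).
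\end{equation}
We express $Z$ as a polynomial in $a_1,\dots,a_{n-1}$, which makes it a form of degree $\binom{n-1}2$ on all of $M_n$. Put
\[
W_1=\{\det=a_{n-1}=0\},\qquad W_2=\{\det=Z=0\}.
\]
These are the matrices whose spectrum contains $(0,0)$, respectively $(0,\lambda,-\lambda)$ for some $\lambda$.

\begin{lemma}
\label{lem:matrix}
The hypersurfaces $\{\det=0\}$ and $\{H=0\}$ are irreducible, and the following hold.
\begin{itemize}
\item[\rm(1)] The differential of $\det$ is nonzero outside a subset of codimension $4$ in $M_n$.
\item[\rm(2)] Outside a subset of codimension $2$ in $M_n$, the equation $H=0$ implies that $dH\ne0$ and that $P,Q$ have exactly one common root.
\item[\rm(3)] Outside a subset of codimension $4$ in $M_n\times\C$, the equations $P=Q=0$ imply that $dP,dQ$ are independent.
\item[\rm(4)] For $n\ge3$, the sets $W_1,W_2$ are irreducible of codimension $2$. Outside a subset of codimension $3$ in $M_n$ they are disjoint, and on each of them its two equations have independent differentials.
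\end{itemize}
\end{lemma}

\begin{proof}
Each of the four sets consists of the conjugates of a linear space of upper triangular matrices, so it is irreducible. A fixed spectrum is shared by a set of matrices of dimension $n^2-n$. Thus a condition of codimension $q$ on the spectrum has codimension $q$ in $M_n$.

In (1) we exclude the matrices of corank at least $2$. In (2) we exclude those zeros of $H$ that have a repeated eigenvalue or a second vanishing sum $\lambda_i+\lambda_j$.

For (3), the map $M\mapsto(a_1,\dots,a_n)$ is a submersion at every conjugate of a companion matrix, and $\partial(P,Q)/\partial(a_n,a_{n-1})$ is the identity. For any other matrix some $M-\lambda I$ has corank at least $2$. These matrices have codimension $3$, and each has only finitely many common roots $s$.

For (4), the two irreducible sets are distinct, so it suffices to find one good point on each. On $W_1$ take a companion matrix. On $W_2$ take $\diag(0,1,-1,\mu_4,\dots,\mu_n)$ with general $\mu_i$, and differentiate along the diagonal matrices.
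\end{proof}

All the excluded sets can be taken algebraic, defined over $\Q$, and invariant under the scaling $(M,s)\mapsto(tM,t^2s)$.

\subsection{Generic systems}

We homogenize every system to degree $d$ with an extra variable $\theta_0$. Write $T=(\theta_0,\Theta)$, $z=(U,T)\in\C^{n+m+1}$, and $\pi(z)=T$. We identify $\Theta$ with $(1,\Theta)$. The entries of $J$ are then forms of degree $e$, and changes of state are linear maps. For $F\in\{\det,H\}$ define
\[
X=\{G=0\},\qquad Y_F=X\cap\{F(J)=0\},\qquad \Delta_F=\pi(Y_F),\qquad \delta_F=d^n e\deg F .
\]
The three sets are complex cones. We have $\Gso(G)\subset\Delta_{\det}$ and $\Gst(G)\subset\Delta_H$.

A system with real or complex coefficients is \emph{generic} if these coefficients are algebraically independent over $\Q$. Almost every member of $\cP$ is generic. A generic system avoids every proper algebraic set defined over $\Q$, and it is carried to any other generic system by a field automorphism of $\C$. If $G$ is generic and the entries of $K\in M_n$ are algebraically independent over the coefficients of $G$, then $KG$ is generic.

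\begin{lemma}
\label{lem:generic}
Let $G$ be generic.
\begin{itemize}
\item[\rm(1)] $X\cap\{T=0\}=\{0\}$. Hence $\dim X=m+1$, and $\pi:X\to\C^{m+1}$ is finite.
\item[\rm(2)] On $\{T\ne0\}$, the map $(z,s)\mapsto(G(z),J(z),s)$ is transversal to $\{0\}\times W$ for every smooth locally closed subvariety $W\subset M_n\times\C$ defined over $\Q$.
\item[\rm(3)] Let $W$ be one of $\{\det=0\}$, $\{H=0\}$, $W_1$, $W_2$, let $q$ be its codimension, and let $F\in\{\det,H\}$. The set of $T\ne0$ for which there are distinct points $(U,T),(U',T)\in X$ with $J(U,T)\in W$ and $F(J(U',T))=0$ has dimension at most $m-q$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (1) holds because $n$ generic forms in $n$ variables have no common zero other than $0$.

For (2), fix $(U^*,T^*)$ with $T^*\neq0$ and a linear form $\eta$ with $\eta(T^*)=1$. For $y\in\C^n$ and $M\in M_n$, the system
\begin{equation}
\label{eq:jet}
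\eta(T)^{d-1}\bigl(\eta(T)\,y+M(U-\eta(T)U^*)\bigr)
\end{equation}
has value $y$ and Jacobian $M$ at $(U^*,T^*)$. So $(G,z,s)\mapsto(G(z),J(z),s)$ is a submersion, and (2) follows from the algebraic Sard theorem.

For (3), fix $T\ne0$ and two distinct states. As $G$ varies, $G(\cdot,T)$ runs through all vector fields of degree at most $d$. After an affine change of coordinates, which conjugates the Jacobians, the two states are $0$ and $(1,0,\dots,0)$. The systems vanishing at both form a linear space of codimension $2n$. The fields $(1-u_1)MU$ show that the Jacobian at $0$ maps this space onto $M_n$. The preimage of $W$ is therefore irreducible of codimension $q$ in it.

The set $W$ contains a matrix $\diag(1,\mu_2,\dots,\mu_n)$. The field with components
\[
u_1(1-u_1),\qquad u_i\bigl(\mu_i(1-u_1)-u_1\bigr)\quad(2\le i\le n)
\]
has this Jacobian at the first state and Jacobian $-I$ at the second. Since $F(-I)\ne0$, the condition at the second state raises the codimension to $2n+q+1$. The triples $(U,U',T)$ have $2n+m+1$ degrees of freedom, which leaves at most $m-q$ for generic $G$.
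\end{proof}

By part (2), the codimension bounds and the independence statements of Lemma~\ref{lem:matrix} carry over from $M_n$ to $X\setminus\{0\}$ under the map $J$.

\section{Identification Theory for the Phase Boundaries}
\label{sec:theory}

The main result is the following uniqueness theorem. Nothing is assumed about the competing system $\tG$ except that it belongs to $\cP$.

\begin{theorem}
\label{thm:main}
Let $n,m,d\ge2$. There is a proper algebraic subset $\Sigma\subset\cP$ such that the following hold for every $G\in\cP\setminus\Sigma$ and every $\tG\in\cP$.
\begin{itemize}
\item[\rm(1)] Let $(n,d)\ne(2,2),(2,3)$. If $\Gst(G)$ and $\Gst(\tG)$ have a piece in common, then $\tG$ is equivalent to $G$. If $n\ge3$, then $c>0$ in \eqref{eq:equiv}.
\item[\rm(2)] If $\Gso(G)$ and $\Gso(\tG)$ have a piece in common, then $\phi^*\tG=CG$ for a change of state $\phi$ and a constant invertible matrix $C$.
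\item[\rm(3)] Let $(n,d)=(2,2)$ or $(2,3)$. If the two systems have a piece of each boundary in common, then they are equivalent. The stability boundary alone does not suffice: if $\Gst(G)\ne\emptyset$, then it has a piece in common with the stability boundary of a system in $\cP$ that is not equivalent to $G$.
\end{itemize}
\end{theorem}

Competitors with fewer than $n$ variables are included, because appending an equation $du/dt=-u$ changes neither boundary. One also need not know what kind of transition the competitor undergoes. Let $\nu_G(\Theta)$ be the number of stable steady states of $G(\cdot,\Theta)$ in $\R^n$.

\begin{corollary}
\label{cor:count}
Let $n\ge3$ and $m,d\ge2$. The set $\Sigma$ can be chosen so that the following also holds for $G\in\cP\setminus\Sigma$ and $\tG\in\cP$. If $\nu_{\tG}=\nu_G$ on an open set containing a piece of $\Gst(G)$, then $\tG$ is equivalent to $G$ with $c>0$.
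\end{corollary}

We first recover the states over a boundary, and then remove the matrix $C$. The first step rests on part (3) of the next proposition.

\begin{proposition}
\label{prop:structure}
Let $G$ be generic and $F\in\{\det,H\}$.
\begin{itemize}
\item[\rm(1)] The ideals $(G)$ and $(G,F(J))$ of $\C[z]$ are prime. The cone $Y_F$ has dimension $m$ and degree $\delta_F$.
\item[\rm(2)] The map $\pi:Y_F\to\Delta_F$ is finite and birational, and $\Delta_F$ is an irreducible hypersurface of degree $\delta_F$.
\item[\rm(3)] A rational function on $Y_F$ that is homogeneous of degree one and integral over $\C[T]$ is a linear form in $(U,T)$.
\end{itemize}
\end{proposition}

\begin{proof}
Give the variable $s$ the weight $2e$, and consider the graded rings
\[
\C[z]/(G),\qquad \mathcal R_{\det}=\C[z]/(G,\det J),\qquad
\mathcal R_H=\C[z,s]/\bigl(G,\,P(J,s),\,Q(J,s)\bigr).
\]
On each of the corresponding cones, $T=0$ only at the vertex. By Lemmas~\ref{lem:matrix} and \ref{lem:generic}(2), the cones are complete intersections of dimensions $m+1$, $m$, and $m$. Their equations have independent differentials outside a subset of codimension two. The vertex may be included in this subset because $m\ge2$. By Serre's criterion all three rings are normal domains.

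Forgetting $s$ maps the third cone onto $Y_H$, so $Y_H$ is irreducible. By Lemma~\ref{lem:matrix}(2), this map is generically one-to-one and the complete intersection $(G,H(J))$ is reduced. This proves (1). It also shows that $\mathcal R_H$ has the same function field as $Y_H$.

By Lemma~\ref{lem:generic}(3) with $W=\{F=0\}$, the finite map $Y_F\to\Delta_F$ is one-to-one outside a set of dimension at most $m-1$. Thus it is birational. A finite birational linear projection preserves the degree, which proves (2).

A function as in (3) belongs to $\mathcal R_F$ by normality, and it has weight one. Since $s$ has weight $2e\ge2$, the part of $\mathcal R_F$ of weight one is spanned by the coordinates of $z$.
\end{proof}

A competitor may be degenerate, so we single out the relevant part of its solution set. Write $\tJ=D_U\tG$.

\begin{definition}
Let $\tG\in\cP$ and $F\in\{\det,H\}$. Let $\tX$ be an irreducible component of $\{\tG=0\}$ on which neither $\det\tJ$ nor $F(\tJ)$ vanishes identically. An irreducible component $\tY$ of $\tX\cap\{F(\tJ)=0\}$ is called a \emph{transition variety of type $F$}. It \emph{lies over} a hypersurface $\Delta$ if $\Delta$ is the closure of $\pi(\tY)$.
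\end{definition}

Each such $\tX$ has dimension $m+1$, and each $\tY$ has dimension $m$. By B\'ezout's inequality, the degrees of the $\tX$ add up to at most $d^n$. The degrees of the transition varieties of type $F$ add up to at most $\delta_F$.

At a stable steady state, both $\det\tJ$ and $H(\tJ)$ are nonzero. In Definition~\ref{def:boundaries} we may pass to a subsequence that lies in one component of $\{\tG=0\}$. It follows that $\Gso(\tG)$ and $\Gst(\tG)$ are covered by the projections of the transition varieties of types $\det$ and $H$, respectively. The cone over a piece contained in $\Delta_F$ is Zariski dense in $\Delta_F$. Hence, if $\tG$ shares a piece of a boundary with a generic $G$, then one of its transition varieties of the corresponding type $F$ lies over $\Delta_F$.

\begin{lemma}[Recovery of the state]
\label{lem:state}
Let $G\in\cP$ be generic, and let $F,F'\in\{\det,H\}$ with $\deg F'\le\deg F$. Suppose that a transition variety $\tY$ of type $F'$ of a system $\tG\in\cP$ lies over $\Delta_F$. Then $\tY\to\Delta_F$ is birational. If $e\deg F\ge2$, then $\tY=\phi(Y_F)$ for a change of state $\phi$.
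\end{lemma}

\begin{proof}
Let $k$ be the degree of the map $\tY\to\Delta_F$. A general two-dimensional subspace $\Lambda\subset\C^{m+1}$ meets $\Delta_F$ in $\delta_F$ lines. Then $\tY\cap\pi^{-1}(\Lambda)$ consists of $k\delta_F$ lines together with $\tY\cap\{T=0\}$. Since $\deg\tY\le\delta_{F'}\le\delta_F$, B\'ezout's inequality forces
\[
k=1,\qquad \deg\tY=\delta_F,\qquad \tY\cap\{T=0\}=\{0\}.
\]
So $\tY\to\Delta_F$ is birational and finite. Also, $\tY$ is the only transition variety of its type, and it is therefore invariant under complex conjugation.

The state coordinates on $\tY$ can now be viewed as rational functions on $\Delta_F$, and hence on $Y_F$. They are homogeneous of degree one and integral over $\C[T]$. By Proposition~\ref{prop:structure}(3), a linear map $\phi(U,T)=(AU+B'T,T)$ sends $Y_F$ onto $\tY$. The complex conjugate map does the same, so it agrees with $\phi$ on $Y_F$. If $e\deg F\ge2$, the ideal of $Y_F$ contains no linear form, and thus $\phi$ is real.

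Suppose that $\xi^{\top}A=0$ for some $\xi\ne0$. Then $\tY$ lies in the hyperplane $\Pi=\{\xi^{\top}(U-B'T)=0\}$. Let $\tX$ be the component from which $\tY$ arises. If $\tX\not\subset\Pi$, then $\tY$ is a component of $\tX\cap\Pi$, and $\deg\tY\le d^n<\delta_F$. If $\tX\subset\Pi$, take a point of $\tX$ with $\det\tJ\neq0$. There $\xi^{\top}$ and some $n-1$ rows of $\tJ$ are independent. So $\tX$ is a component of the intersection of $\Pi$ with $n-1$ hypersurfaces of degree $d$. This gives $\deg\tX\le d^{n-1}$ and $\deg\tY\le\delta_F/d$. Both cases contradict $\deg\tY=\delta_F$, so $A$ is invertible.
\end{proof}

For the second step we need one statement of linear independence. We write $\adj$ for the adjugate matrix.

\begin{lemma}
\label{lem:adj}
Let $G$ be generic. The $n^2$ entries of $\adj J$ are linearly independent modulo $(G)$. If $n=4$, they remain so together with $Z(J)$.
\end{lemma}

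\begin{proof}
By setting $\theta_3=\dots=\theta_m=0$ we may assume $m=2$. The graded pieces of $(G)$ have the same dimensions for all complete intersections of $n$ forms of degree $d$. The assertion is therefore a Zariski open condition among them, and one example suffices.

Take $G_i=\ell_{i1}\cdots\ell_{id}$ with general linear forms $\ell_{ik}$ on $\C^{n+3}$. Fix $i$ and choose one factor $\ell_{jk_j}$ for each $j\ne i$. Consider a point where these factors and $\ell_{i1},\ell_{i2}$ vanish, and no other factor does. There row $i$ of $J$ is zero, and row $j$ is a nonzero multiple of $D_U\ell_{jk_j}$. Hence the only nonzero column of $\adj J$ is the $i$th. It spans the common kernel of the $D_U\ell_{jk_j}$.

As the choices vary, these kernels run through the points of the reduced complete intersection $\{G_j(U,0)=0,\ j\ne i\}$ in $\PP^{n-1}$. Its ideal contains no linear form, so the kernels span $\C^n$. Since $i$ is arbitrary, the values of $\adj J$ on $X$ span $M_n$.

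For $n=4$, take also a point of $\C^7$ where exactly two factors of each of $G_1,G_2$ and one factor of each of $G_3,G_4$ vanish. There $\adj J=0$. The eigenvalues of $J$ are $0,0,\lambda,\mu$, where $\lambda,\mu$ are those of its lower right $2\times2$ block. This block is invertible, and after rescaling $G_4$ its trace is nonzero. Thus $Z(J)=\lambda\mu(\lambda+\mu)\ne0$.
\end{proof}

\begin{proposition}[Recovery of the dynamics]
\label{prop:rigid}
Let $G$ be generic and let $C\in M_n$ be invertible. If $H(CJ)$ vanishes on $Y_H$ but not on all of $X$, then $C$ is a scalar matrix.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:structure}(1) and a comparison of degrees,
\begin{equation}
\label{eq:congruence}
H(CJ)\equiv\kappa\, H(J)\pmod{(G)}\qquad\text{for a constant }\kappa\ne0 .
\end{equation}
If $n=2$, then $H$ is the trace, and the entries of $J$ are those of $\adj J$ up to sign. Lemma~\ref{lem:adj} gives $C=\kappa I$. Now let $n\ge3$. Setting $\theta_3=\dots=\theta_m=0$ preserves both \eqref{eq:congruence} and genericity, so we assume $m=2$.

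\emph{Step 1. Two finite sets on the fold curve.}
Let $\cY\subset\PP^{n+2}$ be the projective curve whose cone is $Y_{\det}$. It is irreducible. Since $\dim X=3$, the excluded sets of codimension at least $3$ in Lemma~\ref{lem:matrix} are not met on $X\setminus\{0\}$. Thus $\cY$ is smooth, and $J$ has rank $n-1$ on it. For the same reason, the forms $a_{n-1}(J)$ and $Z(J)$ have only simple zeros on $\cY$, and their zero sets $E_1$ and $E_2$ are disjoint. By \eqref{eq:factor}, the divisor of $H(J)$ on $\cY$ is $E_1+E_2$, and
\begin{equation}
\label{eq:sizes}
|E_1|=(n-1)\,e\,\delta_{\det},\qquad |E_2|=\binom{n-1}2\,e\,\delta_{\det}.
\end{equation}
By adjunction the canonical bundle of $\cY$ is $\mathcal O(2ne-3)$, so $\cY$ has positive genus.

\emph{Step 2. Transitivity on pairs.}
The automorphisms of $\C$ that fix the coefficients of $G$ induce a group $\mathfrak G$ of permutations of $E_1\cup E_2$, which preserves each $E_i$. We claim that, for all $i,j$, it is transitive on the pairs of distinct points in $E_i\times E_j$. The argument follows Harris \cite{Harris}.

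By Lemma~\ref{lem:generic}(3) with $q=2$, two such points have distinct images in $\PP^2$. Consider all triples $(G',x,x')$, where $G'$ is any complex system, $x,x'\in\PP^{n+2}$ are zeros of $G'$ with distinct images in $\PP^2$, and the Jacobians of $G'$ at $x,x'$ lie in $W_i,W_j$. The value and the Jacobian of \eqref{eq:jet} vanish wherever $\eta=0$. So values and Jacobians can be prescribed independently at $x$ and $x'$. Since $W_i\times W_j$ is irreducible, the triples form an irreducible variety, defined over $\Q$. Its fiber over the generic system $G$ is then irreducible over the field generated by the coefficients of $G$. This fiber is the finite set of pairs in the claim, so these pairs are all conjugate.

\emph{Step 3. No point of $E_1\cup E_2$ is a torsion point.}
Call $x\in\cY$ a torsion point if some positive multiple of $x$ is linearly equivalent to a multiple of the hyperplane class. The difference of two such points has finite order in the Jacobian variety of $\cY$. Since the genus is positive, there are at most countably many of them.

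Choose $K\in M_n$ with entries algebraically independent over the countable field generated by the coefficients of $G$ and by coordinates of all torsion points. If $M$ has rank $n-1$, then the polynomial $K'\mapsto H(K'M)$ is not zero, because $K'M$ can be a projection of rank $n-1$. Hence $H(KJ)\ne0$ at every torsion point.

The system $KG$ is generic and has the same curve $\cY$. Let $\sigma$ be an automorphism of $\C$ that carries $G$ to $KG$. It maps $\cY$ to itself and preserves linear equivalence and the hyperplane class. A torsion point with $H(J)=0$ would be mapped to a torsion point with $H(KJ)=0$, which is impossible.

\emph{Step 4. Conclusion.}
On $\cY$ the matrix $CJ$ is singular. By \eqref{eq:factor} and \eqref{eq:congruence}, the divisor $E$ of $a_{n-1}(CJ)$ is a subset of $E_1\cup E_2$, and $|E|=|E_1|$. Suppose that $E$ contains a point $x\in E_i$ but not all of $E_i$. Let $\mathfrak G_x$ be the stabilizer of $x$, and let $k$ be its order. By Step 2,
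\[
\sum_{\sigma\in\mathfrak G_x}\sigma E=kx+\alpha\,(E_i-x)+\beta\,E_{3-i}
\]
with integers $\alpha<k$ and $\beta$. Each of $\sigma E$, $E_1$, $E_2$ is the divisor of a form. So $(k-\alpha)x$ is linearly equivalent to a multiple of the hyperplane class, contrary to Step 3. By \eqref{eq:sizes}, either $E=E_1$, or $n=4$ and $E=E_2$.

If $E=E_1$, then $a_{n-1}(CJ)-\kappa'a_{n-1}(J)$ vanishes on $\cY$ for some $\kappa'\ne0$. This form lies in $(G,\det J)$ and has smaller degree than $\det J$, so it lies in $(G)$. Since
\[
a_{n-1}(CJ)=(-1)^{n-1}\tr(\adj J\,\adj C),
\]
Lemma~\ref{lem:adj} gives $\adj C=\kappa'I$, and $C$ is scalar. If $n=4$ and $E=E_2$, the same reasoning puts $a_3(CJ)-\kappa'Z(J)$ in $(G)$, which contradicts Lemma~\ref{lem:adj}.
\end{proof}

The two steps now combine to give the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume first that $G\in\cP$ is generic. For part (1) we prove the following statement, whose hypothesis is implied by a common piece.
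\begin{itemize}
\item[($*$)] If $(n,d)\ne(2,2),(2,3)$ and a transition variety of type $H$ of $\tG\in\cP$ lies over $\Delta_H$, then $\tG$ is equivalent to $G$.
\end{itemize}
By Lemma~\ref{lem:state} we may replace $\tG$ by $\phi^*\tG$ and assume that this transition variety is $Y_H$. The components of $\tG$ then lie in $(G,H(J))$. Let $n\ge3$. Since $\deg H(J)\ge3e>d$, we have $\tG=CG$ for a constant real matrix $C$. It is invertible because $\det\tJ\not\equiv0$. By the definition of a transition variety, $H(CJ)$ vanishes on $Y_H$ but not on $X$. Proposition~\ref{prop:rigid} gives $C=cI$.

To find the sign of $c$, note that $\tr J$ does not vanish on all of $Y_H$, because its degree is smaller than those of the generators of the ideal. Choose $\Theta$ in the common piece so that only one point of $Y_H$ lies over it, and $\tr J\ne0$ at that point. There both $J$ and $cJ$ have their spectra in the closed left half-plane. Hence $c>0$.

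For part (2), Lemma~\ref{lem:state} shows in the same way that the components of $\phi^*\tG$ lie in $(G,\det J)$. Unless $n=d=2$ we have $ne>d$, so $\phi^*\tG=CG$ with $C$ invertible. Part (3), the case $n=2$ of ($*$), and the case $n=d=2$ of part (2) are proved in the Appendix.

It remains to produce $\Sigma$. Two semialgebraic sets have a common piece exactly when their intersection has dimension at least $m-1$. The union of the transition varieties of type $H$ is the zero set of $H(\tJ)$ in the Euclidean closure of $\{\tG=0,\ H(\tJ)\det\tJ\ne0\}$. The hypothesis of ($*$) says that the closure of the projection of this union contains $\Delta_H$. By the Tarski--Seidenberg theorem \cite{BCR}, the set of $G\in\cP$ for which ($*$) or an assertion of the theorem fails is therefore semialgebraic. It contains no generic system, so it has empty interior. We take $\Sigma$ to be its Zariski closure.
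\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
As above, it suffices to treat generic $G$. Let $\gamma$ be the given piece. Stable steady states persist under small changes of $\Theta$, and arbitrarily near a point of $\Gst(G)$ there is an additional one. So $\nu_G$, and with it $\nu_{\tG}$, is not locally constant at any $\Theta\in\gamma$. For each such $\Theta$ there are three possibilities: $\Theta\in\Gst(\tG)$, or $\Theta\in\Gso(\tG)$, or stable steady states of $\tG$ escape to infinity as the parameters tend to $\Theta$.

Let $\tX$ be a component of $\{\tG=0\}$ with $\det\tJ\not\equiv0$. On $\tX$ each $u_j$ satisfies an equation in $(u_j,T)$ of degree at most $d^n$. So $u_j$ is locally bounded wherever the leading coefficient of this equation is nonzero. Since $\delta_H>d^n$, no such coefficient vanishes on all of $\Delta_H$. The third possibility is thus confined to a proper algebraic subset of $\Delta_H$.

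The same is true of the second. Otherwise a transition variety of type $\det$ would lie over $\Delta_H$. Since $n\le\binom n2$, Lemma~\ref{lem:state} would give $\phi^*\tG=CG$ with $C$ invertible and $\det(CJ)=0$ on $Y_H$. This is impossible, because $\{\det=H=0\}$ has codimension $2$ in $M_n$. Hence a smaller piece of $\gamma$ lies in $\Gst(\tG)$, and Theorem~\ref{thm:main}(1) applies.
\end{proof}

\section{Finite Data and Examples}
\label{sec:data}

\subsection{Finitely many inexact boundary points}

An experiment or a trained network gives only finitely many boundary points, each with an error. The next theorem covers such data. It does not assume that the competitor is close to $G$ or has bounded coefficients. We fix a norm on $\cP$ and recall $r$ from \eqref{eq:r}.

\begin{theorem}
\label{thm:finite}
Let $n,m,d\ge2$ and $(n,d)\ne(2,2),(2,3)$. For almost every $G\in\cP$ and every piece $\gamma\subset\Gst(G)$, the following hold.
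\begin{itemize}
\item[\rm(1)] For almost every $(\Theta_0,\dots,\Theta_r)\in\gamma^{r+1}$ there are $L,\epsilon_0>0$ with this property. If $0\le\epsilon\le\epsilon_0$, $\tG\in\cP$, and $\Gst(\tG)$ contains a point at distance at most $\epsilon$ from each $\Theta_i$, then $\tG$ is equivalent to a system $G'$ with
\[
\|G'-G\|\le L\epsilon .
\]
\item[\rm(2)] If $1\le k<r$, then almost every $k$-tuple of points of $\gamma$ lies on $\Gst(\tG)$ for some $\tG\in\cP$ that is not equivalent to $G$.
\end{itemize}
\end{theorem}

\begin{proof}
(1) For any complex system $G'$ with Jacobian $J'$, let $R_{G'}(T)$ be the resultant of the $n+1$ forms $G'(U,tT)$ and $H(J'(U,tT))$ in the variables $(U,t)$. It is a form of degree $\delta_H$ in $T$, and its coefficients are polynomials in $G'$ over $\Q$. Let $G\in\cP\setminus\Sigma$ be generic. For $G'$ near $G$, the zero set of $R_{G'}$ is the hypersurface $\Delta_H$ of $G'$. By Proposition~\ref{prop:structure}(2), $R_G$ is irreducible, and hence so is $R_{G'}$.

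Let $\cM$ be the closure of the set of classes $[R_{G'}]$ in the projective space of forms of degree $\delta_H$. The class $[R_G]$ is constant on the orbit of $G$ under the complex pairs $(\phi,c)$. This orbit has dimension $g$. Indeed, if $\phi^*G=cG$, then $\phi$ maps $Y_H$ to itself over $\Delta_H$, so it fixes $Y_H$ pointwise and is the identity. Thus $\dim\cM\le r$. Since $G$ is generic, $[R_G]$ is a smooth point of $\cM$, and $G'\mapsto[R_{G'}]$ is a submersion to $\cM$ at $G$. This map is real. Consequently every real $[R]\in\cM$ near $[R_G]$ equals $[R_{G'}]$ for some $G'\in\cP$ with
\begin{equation}
\label{eq:lift}
\|G'-G\|\le L_1\operatorname{dist}([R],[R_G]).
\end{equation}

We choose the points by a dimension count of the kind used in \cite{Sontag}. Let $\cM'$ be the union of $\cM$ and its projective tangent space at $[R_G]$. A member of $\cM'$ other than $[R_G]$ cuts $\{R_G=0\}\subset\C^m$ in dimension at most $m-2$. The $(r+1)$-tuples of points of $\{R_G=0\}$ that lie on such a member therefore form a set of dimension at most
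\[
r+(r+1)(m-2)<(r+1)(m-1).
\]
Almost every tuple in $\gamma^{r+1}$ avoids this set. For such a tuple there is $L_2$ with
\begin{equation}
\label{eq:eval}
\operatorname{dist}([R],[R_G])\le L_2\max_i|R(\Theta_i)|\qquad\text{whenever }[R]\in\cM,\ \|R\|=1 .
\end{equation}
Otherwise there would be a sequence violating \eqref{eq:eval} with constants tending to infinity. By compactness it would converge to $[R_G]$. A limit of its secant lines would be a tangent line consisting of forms that vanish at all $\Theta_i$, which we have excluded.

Now let $\tG$ be as in the statement, with boundary points $\widetilde\Theta_i$. Choose generic $G^{(j)}\in\cP$ that tend to $\tG$. After passing to a subsequence, $R_{G^{(j)}}/\|R_{G^{(j)}}\|$ converges to a real form $R$ with $[R]\in\cM$. The regular steady state over $\widetilde\Theta_i$ extends to a holomorphic branch on a complex ball around $\widetilde\Theta_i$. Let $h_i$ be the value of $H(\tJ)$ along this branch. Then $h_i(\widetilde\Theta_i)=0$, and $h_i\not\equiv0$ because the branch contains stable steady states.

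On a smaller ball, the systems $G^{(j)}$ have branches converging uniformly to this one. By Hurwitz's theorem, each zero of $h_i$ in that ball is a limit of zeros of $R_{G^{(j)}}$. So $R$ vanishes at all these zeros. In particular $R(\widetilde\Theta_i)=0$, and $|R(\Theta_i)|\le L_3\epsilon$ with $L_3$ independent of $\tG$.

For small $\epsilon$, \eqref{eq:eval} and \eqref{eq:lift} give $[R]=[R_{G'}]$ with $\|G'-G\|\le L\epsilon$ and $G'\notin\Sigma$. The zero set of $h_0$ is a nonempty analytic hypersurface inside the irreducible hypersurface $\{R_{G'}=0\}$. Hence a transition variety of type $H$ of $\tG$ lies over the latter. By ($*$), $\tG$ is equivalent to $G'$.

(2) Consider the semialgebraic set of all $(G,\Theta_1,\dots,\Theta_k)$ such that the $\Theta_i$ lie on $\Gst(G)$, and every system whose stability boundary contains them is equivalent to $G$. Its fiber over a fixed tuple lies in one equivalence class. So it has dimension at most $km+g$. For almost every $G$, its fiber over $G$ has dimension at most $km-r<k(m-1)$, and it meets $\gamma^k$ in a null set.
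\end{proof}

\begin{remark}
For quadratic systems with two parameters, $r+1=n(n+2)(n+3)/2$, while the stability boundary lies on an irreducible curve of degree $2^n\binom n2$. For $n=10$, the curve has degree $46080$, and $780$ general points on any arc of the boundary determine the system.
\end{remark}

\subsection{The role of the assumptions}

\emph{Genericity.} Consider the system
\[
\dot u_1=\theta_1u_1-u_2,\qquad \dot u_2=u_1+\theta_1u_2,\qquad \dot u_i=-u_i\quad(i\ge3).
\]
The steady state $U=0$ loses stability on $\theta_1=0$. Adding terms quadratic in $U$ does not change this, so an exceptional set cannot be avoided. The crossing is transversal and persists under perturbation. Thus the systems whose stability boundary contains a piece form a set with nonempty interior, and Theorem~\ref{thm:main}(1) is not vacuous.

\emph{Two parameters.} If $m=1$, a piece can be a single point. After any small perturbation of $G$, a transversal crossing can be moved back to this point by translating $\theta_1$. So uniqueness fails.

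\emph{The degree bound.} For $w\in\R^n$, the system $G+|G|^2w$ has the same value and Jacobian as $G$ at every steady state of $G$. Its boundaries contain those of $G$. So some restriction on the competitors is needed.

\emph{The Gray--Scott model.} The test problem of \cite{ZCLT} has $n=m=2$ and $d=3$. Its fold boundary lies on a parabola, whereas $\delta_{\det}=36$ for a generic system of this type. It is not generic, and we make no uniqueness claim for it.

\section{Conclusion}
\label{sec:conclusion}

For generic polynomial systems with at least three variables and two parameters, a piece of the stability boundary contains all the information about the equations that a phase diagram could contain. Within the polynomial class it determines the boundary for solution, every steady state that was never observed, and the flow, up to affine coordinates and the unit of time. For fixed degree, polynomially many boundary points suffice.

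Several questions remain. We have no estimate for the constants $L$ and $\epsilon_0$ in Theorem~\ref{thm:finite}, and we expect poor conditioning when the piece is short. The proof does not give an efficient reconstruction algorithm. Most important for applications is the case of sparse networks, where it would be useful to know which interaction graphs allow the conclusions of Propositions~\ref{prop:structure} and \ref{prop:rigid}.

\appendix
\section{Planar systems}

Here $n=2$, the system $G\in\cP$ is generic, $U=(u,v)$, and $\tau=\tr J=H(J)$.

\medskip
\noindent\emph{Proof of $(*)$ for $d\ge4$.}
By Lemma~\ref{lem:state} we may assume that $Y_H$ is a transition variety of $\tG$. Then $\tG=CG+\tau\ell$, where $\ell=(\ell_1,\ell_2)$ is a pair of linear forms. The form
\[
\tr\tJ=\tr(CJ)+\ell_1\tau_u+\ell_2\tau_v+\tau\,(\partial_u\ell_1+\partial_v\ell_2)
\]
has degree $e$ and vanishes on $Y_H$, so it is a constant multiple of $\tau$. It follows that $\ell=0$ and that $C$ is scalar, provided that the four entries of $J$ and the forms $z_i\tau_u$, $z_i\tau_v$ are linearly independent. This is a Zariski open condition. It holds for
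\[
G=\bigl(u^d+u\theta_0^e+v\theta_1^e,\ \ v^d+u\theta_2^e+v\theta_0^{e-1}\theta_1\bigr).
\]
Indeed, at $U=0$ the entries of $J$ are four distinct monomials and the other forms vanish. Those other forms are multiples of the monomials $z_iu^{e-1}$ and $z_iv^{e-1}$, which are distinct because $e\ge3$. Finally, $C\ne0$ because $\det\tJ\not\equiv0$. \qed

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:main}(2) for $d=2$.}
By Lemma~\ref{lem:state} we may assume that $\tG=CG+w\det J$ with $w\in\R^2$, and that $\tJ$ is singular on $Y_{\det}$. Suppose that $w\ne0$, and choose $\xi\ne0$ with $\xi^{\top}w=0$.

At a general point of $Y_{\det}$, let $\zeta$ span $\ker J$. The derivative of $\det J$ along $\zeta$ is nonzero. Otherwise $(\zeta,0)$ would be tangent to $Y_{\det}$, whereas the birational map $\pi$ is an immersion at a general point. So $\tJ\zeta$ is a nonzero multiple of $w$. Since $\tJ$ is singular, $w$ spans its range, and $\xi^{\top}\tJ=0$ on $Y_{\det}$. The entries of $\xi^{\top}\tJ$ are linear forms, so they vanish identically. This contradicts $\det\tJ\not\equiv0$. Hence $w=0$, and $C$ is invertible. \qed

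\medskip
\noindent\emph{Proof of Theorem~\ref{thm:main}(3).}
Suppose that the systems share a piece of each boundary. By part (2) we may assume that $\tG=CG$. By Lemma~\ref{lem:state}, a transition variety $\tY\subset X$ of type $H$ maps birationally onto $\Delta_H$. If $\tY=Y_H$, then Proposition~\ref{prop:rigid} completes the proof. We show that $\tY\ne Y_H$ is impossible.

Let $X'$ be the set of triples $(U,U',T)$ such that $T\notin\Delta_{\det}$ and $(U,T),(U',T)$ are distinct points of $X$. The monodromy group of $X\to\C^{m+1}$ is transitive, and it is generated by small loops around general points of $\Delta_{\det}$. By Proposition~\ref{prop:structure}, there is one ramification point over such a point, and $\det J$ vanishes there to first order. So these loops act as transpositions. The group is therefore the full symmetric group, and $X'$ is irreducible.

Consider the morphism $X'\to\PP^3$ given by $[J(U,T)]$. The closure of its image is irreducible and is not contained in $\{\det=0\}$. It contains the image of $Y_{\det}$, which is not a point, because the entries of $J$ are independent modulo $(G,\det J)$ by Lemma~\ref{lem:adj}. So it has dimension at least $2$. Bertini's theorem states that, for a morphism from an irreducible variety with image of dimension at least $2$, the preimage of a general hyperplane is irreducible \cite[Theorem 3.3.1]{Lazarsfeld}. Thus $\{\tr(KJ(U,T))=0\}\subset X'$ is irreducible for a general $K$, which we choose with $KG$ generic. An automorphism of $\C$ carrying $KG$ to $G$ shows that $\{\tau(U,T)=0\}\subset X'$ is irreducible as well.

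This variety covers $\Delta_H\setminus\Delta_{\det}$ with $d^2-1\ge3$ sheets. The base is nonempty because $\delta_H\neq\delta_{\det}$. If $\tY\ne Y_H$, the triples with $(U',T)\in\tY$ would form a closed subset of the same dimension with only one sheet. This contradicts irreducibility.

For the last assertion, we return to the affine variables. Let $\ell$ be a real polynomial in $(U,\Theta)$ of degree at most $3-d$, and put
\[
G_\ell=G+\bigl(\partial_v(\ell\tau^2),\,-\partial_u(\ell\tau^2)\bigr)\in\cP .
\]
The Jacobian of $G_\ell$ has trace $\tau$, and $G_\ell=G$ wherever $\tau=0$. Take a steady state as in the definition of $\Gst(G)$. There $\tau=0$ and $\det J>0$, and the differentials of $G$ and $\tau$ are independent by Lemma~\ref{lem:generic}(2). The same holds for $G_\ell$ when $\ell$ is small. Near this point, the steady states of each system form a graph over $\Theta$, on which $\tau$ changes sign across $\{G=\tau=0\}$. So $\Gst(G)$ and $\Gst(G_\ell)$ have a common piece.

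Suppose that $\phi^*G_\ell=cG$. Then $\phi$ maps $Y_H$ to itself over $\Delta_H$, so it fixes $Y_H$ pointwise. For $d=3$ this makes $\phi$ the identity. For $d=2$ it gives $\phi(U,\Theta)=(U+w\tau,\Theta)$ with $w\in\R^2$. The constant $c$ is determined by $\tau\circ\phi=c\tau$. Hence the systems $G_\ell$ equivalent to $G$ form a set of dimension $0$ for $d=3$, and at most $2$ for $d=2$. Since $\tau$ depends on $U$, the map $\ell\mapsto G_\ell$ is injective, and the whole family has dimension $1$ and $m+3$, respectively. So there are arbitrarily small $\ell$ for which $G_\ell$ is not equivalent to $G$. \qed

\end{document}
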